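# THE SUM THEOREM FOR MAXIMAL MONOTONE OPERATORS ON REFLEXIVE SPACES BY AN EXACT PENALTY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of Simons's theorem that the sum of two maximal monotone operators on a reflexive Banach space is maximal monotone under the $\chi$ constraint qualification. We allow the two operators to be evaluated at different points, at a cost of $n$ times the distance between the points. One separation of convex sets solves this relaxed problem, and the classical uniform boundedness theorem shows that the two points coincide when $n$ is large. No other theorem is quoted in the proof.

## INTRODUCTION

The aim of this paper is to derive the main theorem of Simons [13], at full strength, directly from the separation theorem and the uniform boundedness theorem for linear functionals.

Let $E$ be a real Banach space. For $S\colon E\to 2^{E^*}$, let $G(S)$ be the graph of $S$ and $D(S):=\{x: Sx\ne\emptyset\}$. The operator $S$ is *monotone* if $\langle s-t,s^*-t^*\rangle\ge0$ for all $(s,s^*),(t,t^*)\in G(S)$. It is *maximal monotone* if, in addition, no point can be added to $G(S)$ without destroying this property. In that case $G(S)\neq\emptyset$. Operators are added pointwise, and a sum of monotone operators is monotone.

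Suppose that $E$ is reflexive and $S_1,S_2$ are maximal monotone. Rockafellar [11] proved that $S_1+S_2$ is maximal monotone if

$$D(S_1)\cap\operatorname{int}D(S_2)\ne\emptyset. \tag{0.1}$$

(Counterexamples in nonreflexive spaces are given in recent preprints of Yang [18] and Boţ [4].) Weaker conditions were found by Attouch–Riahi–Théra [2] and Chu [6]. Simons unified these by means of the function

$$\chi_S(u):=\sup\frac{\sum_k\alpha_k\langle u-s_k,s_k^*\rangle}{1+\|\sum_k\alpha_ks_k\|}, \tag{0.2}$$

where the supremum is over all finite families $(s_k,s_k^*)\in G(S)$ and weights $\alpha_k\ge0$ with sum $1$. The pair $S_1,S_2$ satisfies the *$\chi$ constraint qualification* if, for some $w\in E$ and some closed subspace $F$ of $E$,

$$
\begin{gathered}
D(S_1)\cup D(S_2)\subset w+F,\\
\bigcup_{\lambda>0}\lambda\big[(w+F)\cap\operatorname{dom}\chi_{S_1}-(w+F)\cap\operatorname{dom}\chi_{S_2}\big]=F.
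\end{gathered}\tag{0.3}
$$

Here "dom" denotes the set on which a function is finite. Theorem 26 of [13] states that (0.3) can replace (0.1). This is Corollary 6(a) below.

The simplest earlier proof that we know at this level of generality is due to Simons–Zălinescu ([16], Theorem 5.5), and uses the Fitzpatrick function [7]. Related proofs were given by Penot [9], Zălinescu [19] and Borwein [3]. In the streamlined account [15], the method has four stages:

1. the Attouch–Brézis duality theorem of [1] ([15], Theorem 2.2);
2. its extension to functions of two variables (Theorem 2.4);
3. the analysis of a partial inf-convolution of the two Fitzpatrick functions (Theorem 5.3);
4. a further application of Fenchel duality, which yields maximality (Theorems 4.3 and 4.4).

Voisei [17] has given another short proof. It treats only (0.1), and it quotes the theorem that the sum is representable by a convex function.

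Our proof keeps the elementary argument behind the fourth stage, which we give in full in Lemmas 1 and 2. These lemmas produce a point in each of the two graphs, with a penalty on the gap between their base points. The first three stages are replaced by Lemma 4, in which we add two inequalities and apply the uniform boundedness theorem to see that the gap is exactly zero. Theorem 5 then follows by a translation.

Most of the ingredients have a history. Lemma 2 adapts the proof of Rockafellar's surjectivity theorem in [16] (see also [15], Theorem 4.3), and an indicator function plus a support function is used in a similar way in [17]. The plan of solving a regularized problem and then bounding a dual variable goes back to Brézis–Crandall–Pazy [5]; for a bound obtained from uniform boundedness, compare [2]. That plan uses the Yosida approximation and ends with a passage to the limit. Approximations of monotone operators modeled on $n\|\cdot\|$ were studied by Fitzpatrick–Phelps [8], and exact penalties are classical in optimization [10]. Our contribution is the observation that the constraint qualification makes this penalty exact, so that no limit is needed. Moreover, the dual variable has to be bounded only on $F$, so the subspace case needs no separate argument.

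Here are the two theorems that we use (see [12], Theorems 3.4 and 2.6).

* *Separation.* If $U$ and $C$ are disjoint nonempty convex subsets of a real normed space and $U$ is open, then there are a continuous linear functional $L$ and $\gamma\in\mathbb R$ such that $L<\gamma$ on $U$ and $L\ge\gamma$ on $C$.
* *Uniform boundedness.* A pointwise bounded sequence of continuous linear functionals on a Banach space is bounded in norm.

Like [13], we need no renorming or fixed-point theorem. We also do without the Attouch–Brézis theorem, the open mapping argument of [13], minimax theorems, weak compactness, and the restriction of operators to subspaces.

## THE PENALIZED PROBLEM

In this section, $E$ is reflexive and $S_1,S_2\colon E\to2^{E^*}$ are maximal monotone. No constraint qualification is assumed.

Let $Z:=E\times E^*\times E\times E^*$. For $z=(x,x^*,y,y^*)$ and $p=(a,a^*,b,b^*)$ in $Z$, put

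$$q(z):=\langle x,x^*\rangle+\langle y,y^*\rangle,\qquad [z,p]:=\langle x,a^*\rangle+\langle a,x^*\rangle+\langle y,b^*\rangle+\langle b,y^*\rangle,$$

so that $q(z-p)=q(z)-[z,p]+q(p)$. We record both operators in the nonempty set

$$M:=\{(x,x^*,y,y^*)\in Z:\ (x+y,\,y^*)\in G(S_1),\ \ (x,\,x^*-y^*)\in G(S_2)\}.$$

For a point of $M$, the "gap" $y$ belongs to $D(S_1)-D(S_2)$, and if $y=0$ then $(x,x^*)\in G(S_1+S_2)$.

**Lemma 1.** *For all $z\in Z$, $\inf_{m\in M}q(z-m)\le0$, with equality if and only if $z\in M$.*

*Proof.* Let $\delta_i(u,u^*):=\inf_{(s,s^*)\in G(S_i)}\langle u-s,u^*-s^*\rangle$. Since $S_i$ is maximal monotone, $\delta_i$ is zero on $G(S_i)$ and takes values in $[-\infty,0)$ elsewhere. The linear bijection $z\mapsto\big((x+y,y^*),(x,x^*-y^*)\big)$ carries $M$ onto $G(S_1)\times G(S_2)$, and

$$q(z)=\langle x+y,y^*\rangle+\langle x,x^*-y^*\rangle. \tag{1.1}$$

Hence $\inf_{m\in M}q(z-m)=\delta_1(x+y,y^*)+\delta_2(x,x^*-y^*)$, and the result follows. $\square$

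For $n\ge1$, define the continuous convex function

$$j_n(z):=\tfrac12\|x\|^2+\tfrac12\|x^*\|^2+n\|y\|.$$

**Lemma 2.** *For every sufficiently large $n$, there exists $p\in M$ such that $q(p)+j_n(p)=0$.*

*Proof.* Fix $m_0\in M$, and let $n$ exceed the norm of its fourth coordinate. Since $|\langle x,x^*\rangle|\le\frac12\|x\|^2+\frac12\|x^*\|^2$,

$$\|y^*\|\le n\implies q(z)+j_n(z)\ge0. \tag{2.1}$$

Consider the Fitzpatrick function of $M$,

$$\varphi(z):=\sup_{m\in M}\big([z,m]-q(m)\big)=q(z)-\inf_{m\in M}q(z-m).$$

It is convex and, by Lemma 1, $\varphi\ge q$ on $Z$ and $\varphi=q$ on $M$. By (2.1), the nonempty convex subsets

$$U:=\{(z,t):\|y^*\|<n,\ t<-j_n(z)\}\quad\text{and}\quad C:=\{(z,t):t\ge\varphi(z)\}$$

of $Z\times\mathbb R$ are disjoint, and $U$ is open. Take $L$ and $\gamma$ from the separation theorem.

The point $(m_0,t)$ lies in $U$ for very negative $t$ and in $C$ for large $t$. So the coefficient of $t$ in $L$ is positive, and we may assume that it is $1$. Since $E$ is reflexive, there exists $p=(a,a^*,b,b^*)\in Z$ such that $L(z,t)=t-[z,p]$. In computing $\sup_U L$ the four variables separate:

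$$
\begin{aligned}
\gamma\ \ge\ &\sup_{x}\big(-\langle x,a^*\rangle-\tfrac12\|x\|^2\big)+\sup_{x^*}\big(-\langle a,x^*\rangle-\tfrac12\|x^*\|^2\big)\\
&+\sup_{\|y^*\|<n}\big(-\langle b,y^*\rangle\big)+\sup_y\big(-\langle y,b^*\rangle-n\|y\|\big).
\end{aligned}
$$

The first three suprema are $\frac12\|a^*\|^2$, $\frac12\|a\|^2$ and $n\|b\|$. The last is $0$ if $\|b^*\|\le n$ and $\infty$ otherwise. Thus $\|b^*\|\le n$ and $\gamma\ge j_n(p)$.

If $m\in M$ then $(m,q(m))\in C$, so $q(m)-[m,p]\ge\gamma\ge j_n(p)$. Adding $q(p)$ and using (2.1), we obtain

$$\inf_{m\in M}q(p-m)\ge q(p)+j_n(p)\ge0.$$

By Lemma 1, $p\in M$ and $q(p)+j_n(p)=0$. $\square$

## EXACTNESS OF THE PENALTY

We shall need only the one-point families in (0.2).

**Definition 3.** For $S\colon E\to2^{E^*}$, let $\Delta(S)$ be the set of those $u\in E$ for which there exists $c\ge0$ such that

$$\langle u-s,s^*\rangle\le c(1+\|s\|)\quad\text{for all }(s,s^*)\in G(S). \tag{3.1}$$

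(This is the effective domain of the function $\psi_S$ of [14].) Our hypothesis on $S_1,S_2$ will be that there is a closed subspace $F$ of $E$ such that

$$D(S_1)-D(S_2)\ \subset\ F\ \subset\ \bigcup_{\lambda>0}\lambda\big[\Delta(S_1)-\Delta(S_2)\big]. \tag{3.2}$$

The "sandwiched" form of this condition is borrowed from [16].

**Lemma 4.** *Let $E$ be reflexive, and let $S_1,S_2\colon E\to2^{E^*}$ be maximal monotone operators satisfying (3.2) for some closed subspace $F$. Then there exists $(x,x^*)\in G(S_1+S_2)$ such that*

$$\tfrac12\|x\|^2+\tfrac12\|x^*\|^2+\langle x,x^*\rangle=0. \tag{4.1}$$

*Proof.* By Lemma 2, for all integers $n$ from some $n_0$ on, we can choose $z_n=(x_n,x_n^*,y_n,y_n^*)\in M$ with $q(z_n)=-j_n(z_n)$.

Let $u_1\in\Delta(S_1)$ and $u_2\in\Delta(S_2)$, and let $c$ serve for both in (3.1). By the definition of $M$,

$$
\begin{aligned}
\langle u_1-x_n-y_n,\ y_n^*\rangle&\le c(1+\|x_n\|+\|y_n\|),\\
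\langle u_2-x_n,\ x_n^*-y_n^*\rangle&\le c(1+\|x_n\|).
\end{aligned}
$$

We add these inequalities and use (1.1). For $n\ge\max(n_0,c)$, this gives

$$
\begin{aligned}
\langle u_1-u_2,y_n^*\rangle&\le 2c+2c\|x_n\|+c\|y_n\|-\langle u_2,x_n^*\rangle+q(z_n)\\
&\le2c+\big(2c\|x_n\|-\tfrac12\|x_n\|^2\big)+\big(\|u_2\|\|x_n^*\|-\tfrac12\|x_n^*\|^2\big)+(c-n)\|y_n\|\\
&\le2c+2c^2+\tfrac12\|u_2\|^2.
\end{aligned}
$$

Only finitely many $n$ have been left out, so $\sup_{n\ge n_0}\langle u_1-u_2,y_n^*\rangle<\infty$. By the second inclusion in (3.2), $\sup_{n\ge n_0}\langle v,y_n^*\rangle<\infty$ for every $v\in F$. Since $F=-F$, the uniform boundedness theorem on the Banach space $F$ provides $K\ge0$ such that

$$|\langle v,y_n^*\rangle|\le K\|v\|\quad\text{for all }v\in F\text{ and }n\ge n_0.$$

Now fix $n>\max(n_0,K)$. The equation $q(z_n)+j_n(z_n)=0$ reads

$$\big(\tfrac12\|x_n\|^2+\tfrac12\|x_n^*\|^2+\langle x_n,x_n^*\rangle\big)+\big(n\|y_n\|+\langle y_n,y_n^*\rangle\big)=0.$$

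The first bracket is nonnegative. By the first inclusion in (3.2), $y_n\in F$, so the second bracket is at least $(n-K)\|y_n\|$. Therefore $y_n=0$ and the first bracket vanishes. Thus $(x_n,x_n^*)$ lies in $G(S_1+S_2)$ and satisfies (4.1). $\square$

## THE SUM THEOREM

The passage from (4.1) to maximality is the one used in [13], Corollary 20.

**Theorem 5.** *Let $E$ be reflexive, and let $S_1,S_2\colon E\to2^{E^*}$ be maximal monotone operators satisfying (3.2) for some closed subspace $F$. Then $S_1+S_2$ is maximal monotone.*

*Proof.* Suppose that $(e,e^*)\in E\times E^*$ and

$$\langle x-e,x^*-e^*\rangle\ge0\quad\text{for all }(x,x^*)\in G(S_1+S_2). \tag{5.1}$$

We must show that $(e,e^*)\in G(S_1+S_2)$. Define maximal monotone operators by $T_1x:=S_1(x+e)-e^*$ and $T_2x:=S_2(x+e)$. If $u\in\Delta(S_1)$ with constant $c$, then, for all $(t,t^*)\in G(T_1)$,

$$
\begin{aligned}
\langle u-e-t,t^*\rangle&=\langle u-(t+e),t^*+e^*\rangle-\langle u-e-t,e^*\rangle\\
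&\le c(1+\|e\|+\|t\|)+\|e^*\|(\|u-e\|+\|t\|).
\end{aligned}
$$

Hence $\Delta(S_1)-e\subset\Delta(T_1)$, and likewise $\Delta(S_2)-e\subset\Delta(T_2)$. Since $D(T_i)=D(S_i)-e$, the pair $T_1,T_2$ satisfies (3.2) with the same $F$.

Lemma 4 now gives $(x,x^*)\in G(T_1+T_2)$ satisfying (4.1). Then $(x+e,x^*+e^*)\in G(S_1+S_2)$, so $\langle x,x^*\rangle\ge0$ by (5.1). It follows from (4.1) that $x=0$ and $x^*=0$. Thus $(e,e^*)\in G(S_1+S_2)$. $\square$

**Corollary 6.** *Let $E$ be reflexive.*

(a) *If $S_1,S_2\colon E\to2^{E^*}$ are maximal monotone and satisfy the $\chi$ constraint qualification (0.3), then $S_1+S_2$ is maximal monotone.*

(b) *If $S_1,\dots,S_r\colon E\to2^{E^*}$ are maximal monotone and, for $k=2,\dots,r$, the pair $S_1+\dots+S_{k-1}$, $S_k$ satisfies the $\chi$ constraint qualification, then $S_1+\dots+S_r$ is maximal monotone.*

*Proof.* The first line of (0.3) gives $D(S_1)-D(S_2)\subset F$. Taking one-point families in (0.2) shows that $\operatorname{dom}\chi_{S_i}\subset\Delta(S_i)$, so the second line of (0.3) gives the other inclusion in (3.2). Thus (a) follows from Theorem 5, and (b) follows from (a) by induction. $\square$

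*Remark 7.* Theorem 5 also contains the maximality assertion of [16], Theorem 5.5. The hypothesis there is (3.2) with $\Delta(S_i)$ replaced by $P(S_i)$, where $P(S)$ is the set of those $u\in E$ for which, for some $u^*\in E^*$,

$$\beta:=\sup_{(s,s^*)\in G(S)}\big(\langle u-s,s^*\rangle+\langle s,u^*\rangle\big)<\infty.$$

For such $u$ we have $\langle u-s,s^*\rangle\le\beta+\|u^*\|\|s\|$ on $G(S)$, so $P(S)\subset\Delta(S)$.

If $S$ is monotone then $D(S)\subset P(S)$, and $\Delta(S)$ is convex, so $\Delta(S)$ contains the convex hull $\operatorname{co}D(S)$. Consequently, for monotone $S_1,S_2$, (3.2) holds whenever $\bigcup_{\lambda>0}\lambda[\operatorname{co}D(S_1)-\operatorname{co}D(S_2)]$ is a closed subspace. This covers (0.1) and the conditions of [2] and [6] listed in the introduction of [13]. We do not claim that (3.2) applies to any new pair of operators; we chose it because it is what the proof of Lemma 4 uses.
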